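# Federated Reinforcement Learning in Linear MDPs Needs Only One Policy's Worth of Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order methods for federated reinforcement learning rely on $d\times d$ matrices that are expensive to transmit. FedNPG-ADMM reduces each message to $O(d)$ numbers, but it needs a number of rounds polynomial in the accuracy, assumes a non-degenerate Fisher matrix, and reaches only a stationary point. We determine the total upload needed to learn a globally $\epsilon$-optimal policy in a linear MDP with $d$ features, horizon $H$ and finitely many actions. The $N$ agents explore online, with no simulator and no coverage or eigenvalue assumption. We give a polynomial-time protocol in which each agent uploads $\tilde O(dH)$ bits over the entire run, which is the size of one policy. For every $N$ and all small enough $\epsilon$, each agent runs at most $1+\tilde O(dH^3/(N\epsilon^2))$ episodes. The best previous federated guarantee in this model is cubic in $d$ in both communication and samples. A lower bound for arbitrary interactive protocols shows that both of our costs are optimal up to logarithmic factors once each agent runs more than about $H$ episodes.

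## 1 Introduction

Natural policy gradient (NPG) methods [2, 3] and least-squares value methods [6] update a policy by solving a $d\times d$ linear system built from data. In federated reinforcement learning, the data belong to $N$ agents, and the required direction has the form $(\sum_i F_i)^{-1}\sum_i g_i$. Uploading the local matrix $F_i$ costs $d^2$ numbers, whereas a first-order method uploads $d$.

Lan et al. [1] addressed this gap with FedNPG-ADMM, which tracks the direction using $O(d)$ numbers per round. Their guarantee concerns stationary points and takes $O(1/\epsilon)$ rounds. It also assumes a uniformly positive definite Fisher matrix. Later work reduces the bias of averaged NPG directions within a single update [4]. Optimal sample complexity with little communication is known for tabular problems with a simulator [5].

Global optimality with function approximation and online exploration is usually studied in linear MDPs [6]. The matrices are harder to avoid there, because they also tell the agents where to explore. The cooperative methods of [7, 8] exchange trajectories. The recent Fed-LSVI algorithm [9] exchanges Gram matrices instead, at a cost of $\tilde O(Nd^3H+d^3H^2)$ numbers per agent. General distributed least-squares solvers use $\tilde O(Nd+d^2)$ bits for one system [12]. Communication lower bounds are known for estimation [21, 22] and for one-round offline learning [23]. This leaves the following question:

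***How many bits must an agent upload, in total, for the group to learn an optimal policy as efficiently as a centralized learner?***

We show that the answer is the size of one policy, up to logarithmic factors. Our contributions are as follows.

1. We propose FedND (federated natural directions), in which agents explore separately and the server only averages vectors. Each agent sends and receives $3H$ vectors of length $d$ in $2H+1$ rounds, whatever the accuracy.
2. We prove that FedND finds an $\epsilon$-optimal policy with $\tilde O(dH^3/(N\epsilon^2)+dH^7/\epsilon)$ episodes per agent. For large $N$, a pooled implementation divides the second term by $N$ as well, still with $\tilde O(dH)$ uploaded bits per agent.
3. We prove a matching lower bound for all interactive protocols. With a total upload of $B$ bits, the best possible speedup is $\tilde\Theta(\min\{N,B/(dH)\})$.

The construction draws on several earlier ideas. Averaging local estimators is classical [11]. Our regression weights combine uncertainty weighting [14] with the Lewis-weight iteration [13]. For exploration we treat the task as experimental design [25]. We use the reward-weighted policy update [16], optimistic on-policy evaluation [17], and the geometric-mean argument developed for John ellipsoids [15]. We also use reference value functions [18], barycentric spanners [19] and block-diagonal sketches [20]. The lower bound combines the Fisher-information method of [21] with the waiting state of [24].

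## 2 Background

**Markov Decision Process:** We consider an episodic MDP with a measurable state space $\mathcal S$, a set of $A$ actions, horizon $H$ and initial distribution $\rho$. The kernels $P_h$ and rewards $r_h\in[0,1]$ are unknown, and rewards are observed along each episode. We write $x=(s,a)$, and

$$P_hf(x)=\mathbb E[f(s_{h+1})\mid x_h=x],\qquad \mathrm{Var}_hf=P_hf^2-(P_hf)^2 .$$

The symbol $\mathbb E_\pi$ denotes expectation over an episode of policy $\pi$. Let $J(\pi)=\mathbb E_\pi\sum_hr_h(x_h)$, and let $J^\star,V_h^\star,Q_h^\star$ be the optimal values. A policy is $\epsilon$-optimal if $J^\star-J(\pi)\le\epsilon$. A feature map $\phi(x)\in\mathbb R^d$ is known.

**Natural Directions:** For log-linear policies, the Q-form of NPG moves along the least-squares coefficient of the action values on $\phi$ [3]. With an infinite step size, it returns the policy that is greedy for this fit. Our outer loop takes that step one stage at a time, as in least-squares value iteration.

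**Federated Protocols:** Each of $N$ agents runs at most $n$ episodes in its own copy of the MDP. The server cannot run episodes. Episodes and messages may be interleaved adaptively, and all parties may be randomized. As usual, the messages so far and the shared randomness determine who sends the next bit and when the protocol stops. The server outputs a policy $\hat\pi$.

**Bottleneck of Averaging:** The cheapest substitute for $(\sum_iF_i)^{-1}\sum_ig_i$ is $\frac1N\sum_iF_i^{-1}g_i$. Without an eigenvalue assumption this can fail, since one agent that has missed a direction can spoil the average. We will make every agent accurate at almost the same state-action pairs, without any coordination of their exploration.

## 3 Federated Learning via Averaged Natural Directions

The algorithm divides all rewards by $H$, so that values lie in $[0,1]$. For accuracy $\epsilon$ and failure probability $\delta$, set

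$$Z=\frac{2dHAN}{\epsilon\delta},\qquad L=\lceil C_0\ln Z\rceil,\qquad \lambda=e^{-L},\qquad T=HL^4,$$

where $C_0$ is a large absolute constant. The notation $\tilde O$ hides powers of $L$. We write $[y]_a^b$ for $y$ clipped to $[a,b]$.

The agents form $K$ *teams*. In **solo mode**, $K=N$ and each agent is a team. In **pooled mode**, $K=1$, and the server carries out the team's work by giving each batch of episodes to a separate group of agents.

**Weighted regression.** A *batch* consists of independent episodes of one policy. At a given step it supplies pairs $x_1,\dots,x_m$ with features $\phi_j=\phi(x_j)$. Given a variance bound $v(x)\in[\lambda,1]$, define

$$\Phi(\Lambda)=\lambda I+\sum_{j=1}^m\frac{\phi_j\phi_j^\top}{\max\{v(x_j),\|\phi_j\|_{\Lambda^{-1}}\}} .\tag{1}$$

This map has a unique positive definite fixed point $\Lambda^\circ$ (Lemma A.1). The *width* of the batch is $\omega(x)=\|\phi(x)\|_{(\Lambda^\circ)^{-1}}$.

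The team computes constant-factor approximations $\tilde\omega$ of $\omega$ and $u_j$ of $\max\{v(x_j),\omega(x_j)\}$ (Lemma A.2). Its estimate from one or more batches with labels $y_j$ is

$$\hat w=\Big(\sum_{\text{batches}}\Big[\lambda I+\sum_j\frac{\phi_j\phi_j^\top}{u_j}\Big]\Big)^{-1}\sum_{\text{batches}}\sum_j\frac{\phi_jy_j}{u_j}.\tag{2}$$

**On-policy fitting.** For $f:\mathcal S\to[-1,1]$, the routine $\mathrm{Fit}(\pi,h,f,m)$ starts from $v_0=1$ and repeats the following for $l=0,\dots,L$. It draws a fresh batch of $m$ episodes of $\pi$. Using $v_l$ at step $h$, it computes the estimates $\hat w,\hat w'$ for the labels $f(s_{h+1})$ and $f(s_{h+1})^2$. It then sets

$$p_l=[\phi^\top\hat w]_{-1}^1,\quad p_l'=[\phi^\top\hat w']_0^1,\quad b_l=\min\{2,L^2\tilde\omega+\lambda\},\quad v_{l+1}=[p_l'-p_l^2+3b_l]_\lambda^1 .$$

The routine returns a prediction, an error bar and a variance bound, $(p,b,v)=(p_L,b_L,v_L)$.

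**Federated backups.** Algorithm 1 estimates $\chi r_h+P_hf_h$ for the steps $h$ in a set $\mathcal H$, where $\chi\in\{0,1\}$. Put $k=|\mathcal H|$ and $\kappa=(KT)^{-1/2}$. Let $c_{H+1}=0$, and let $c_h=c_{h+1}+1$ if $h\in\mathcal H$ and $c_h=c_{h+1}+\lambda$ otherwise. Thus $c_h\le2k$.

> **Algorithm 1:** $\mathrm{Backup}(\mathcal H,(f_h)_{h\in\mathcal H},\chi,m)$
>
> ▷ *Team update.* Each team performs $L$ independent *runs*. A run starts from the uniform policy $\pi_1$ and does the following for $t=1,\dots,T$.
>
> 1. For $h\in\mathcal H$, obtain the variance bound $v_{t,h}$ from $\mathrm{Fit}(\pi_t,h,f_h,m)$.
> 2. Draw a *pilot batch* and a *main batch*, each of $Hm$ episodes of $\pi_t$. Both use $v_{t,h}$ at step $h$.
> 3. For $h\in\mathcal H$, set $R_{t,h}=[\kappa\tilde\omega_{t,h}]_\lambda^1$, using the width of the pilot batch. For other $h$, set $R_{t,h}=\lambda$.
> 4. Set $U_{t,H+1}=0$. For $h=H,\dots,1$, obtain $(p,b)$ from $\mathrm{Fit}(\pi_t,h,U_{t,h+1}/(2k),m)$, and set
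> $$G_{t,h}=R_{t,h}+[2k(p+b)]_0^{c_{h+1}},\qquad U_{t,h}(s)=\sum_a\pi_{t,h}(a|s)\,G_{t,h}(s,a).$$
> 5. Set $\pi_{t+1,h}(a|s)=\pi_{t,h}(a|s)\,G_{t,h}(s,a)/U_{t,h}(s)$.
>
> For each $h\in\mathcal H$, the team computes (2) from all its main batches, with labels $\chi r_h(x_h)+f_h(s_{h+1})$.
>
> ▷ *Server update.* Return the averages $(\bar w_h)_{h\in\mathcal H}$ of the $K$ estimates.

Line 5 is a softmax NPG step with $\log G$ in place of the action value. Its reward is essentially the error bar that the federated average will have.

The outer loop makes two backward passes. The first pass provides a reference that reduces the variance of the second. For a vector $w$, write

$$Q_h[w]=[\phi^\top w]_0^{(H-h+1)/H},\qquad V_h[w](s)=\max_aQ_h[w](s,a).$$

> **Algorithm 2:** FedND
>
> 1. Set $V^{\rm ref}_{H+1}=V_{H+1}=0$.
> 2. For $h=H,\dots,1$, set $w_h^{\rm ref}=\mathrm{Backup}(\{h\},V^{\rm ref}_{h+1},1,m)$ and $V_h^{\rm ref}=V_h[w_h^{\rm ref}]$.
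> 3. Set $(w_h')_{h\le H}=\mathrm{Backup}(\{1,\dots,H\},(V^{\rm ref}_{h+1})_h,1,Hm)$.
> 4. For $h=H,\dots,1$, set $w_h=w_h'+\mathrm{Backup}(\{h\},V_{h+1}-V^{\rm ref}_{h+1},0,m)$ and $V_h=V_h[w_h]$.
> 5. Output the policy $\hat\pi$ that is greedy for $Q_h[w_h]$.

**Remark:** In solo mode, matrices and exploration policies never leave an agent. No data are kept between calls, so each round may be served by a different set of $K$ agents.

## 4 Convergence Analysis

We use the standard linear MDP model [6].

**Assumption 4.1.** We have $\|\phi(x)\|\le1$ for all $x$. For every $h$ and every measurable $f:\mathcal S\to[-1,1]$, each of $r_h$ and $P_hf$ has the form $\phi^\top w$ with $\|w\|\le\sqrt d$.

**Theorem 4.2.** *Let $\epsilon,\delta\in(0,1)$, and let $m=\lceil L^{C_1}(d/(K\epsilon^2)+dH^4/\epsilon)\rceil$ for a suitable absolute constant $C_1$. Under Assumption 4.1, FedND uses polynomially many arithmetic operations and returns an $\epsilon$-optimal policy with probability at least $1-\delta$. Its costs are as follows.*

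*(a) In solo mode, for any $N$, each agent runs*

$$n=\tilde O\Big(\frac{dH^3}{N\epsilon^2}+\frac{dH^7}{\epsilon}\Big)$$

*episodes. There are $2H+1$ rounds, and each agent uploads and downloads $O(dH\log Z)$ bits in total.*

*(b) In pooled mode, for $N\ge N_0$ where $N_0=\tilde O(dH^3)$, each agent runs*

$$n\le1+\tilde O\Big(\frac{dH^3}{N\epsilon^2}+\frac{dH^7}{N\epsilon}\Big)$$

*episodes. There are $\tilde O(H^3)$ rounds. Each agent uploads $\tilde O(dH)$ bits and downloads $\tilde O(dH^2)$ bits in total.*

**Theorem 4.3.** *Let $d\ge6$ and $H,A\ge2$. Consider any protocol with at most $n$ episodes per agent and at most $B\ge1$ uploaded bits in total. Rounds and downloads are unrestricted. Put*

$$N_B=\min\{N,B/(dH)\},\qquad \tilde n=n+H\log(2NH).$$

*There is an absolute constant $c>0$ such that, on some MDP satisfying Assumption 4.1,*

$$\mathbb E[J^\star-J(\hat\pi)]\ge c\min\Big\{\frac H{\sqrt d},\ \sqrt{\frac{dH^3}{\tilde nN_B}}\Big\}.$$

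**Corollary 4.4.** *Let $n^\star$ be the least number of episodes per agent that guarantees expected suboptimality at most $\epsilon$ with $B$ uploaded bits in total. Let $d\ge6$, $H,A\ge2$ and $\epsilon\le c'/(dH^7)$ for a small absolute constant $c'$. For every $N$, and every $B$ above a threshold of size $\tilde O(dH)$,*

$$n^\star+H=\tilde\Theta\Big(H+\frac{dH^3}{\epsilon^2\min\{N,\ B/(dH)\}}\Big).$$

*Proof.* The lower bound follows from Theorem 4.3. For the upper bound, use only as many agents as the budget allows, say $N'=\tilde\Theta(N_B)$. Apply Theorem 4.2 with accuracy $\epsilon/2$ and $\delta=\epsilon/(2H)$, in pooled mode if $N'\ge N_0$ and in solo mode otherwise. In either case, the term proportional to $1/\epsilon$ is $\tilde O(d^2H^{10}/(N'\epsilon))$, which the leading term dominates. ∎

**Proof sketch.** For Theorem 4.2, we first show that one run makes the error bar small on average under every policy. The expectation of this error bar over the run is a deterministic function, common to all teams. By Markov's inequality, $L$ independent runs put every team below twice this function at any fixed pair. The local estimates are almost unbiased, so averaging gains a factor $\sqrt K$ even when the local matrices are far apart. In a linear MDP, one measure dominates all state distributions up to a factor $2d$. This turns statements about fixed pairs into statements about all policies. For Theorem 4.3, we bound the Fisher information of a transcript by its length. Appendices A and B contain the full proofs.

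**Table 1: Costs per agent.**

| | Guarantee | Episodes | Upload |
|---|---|---|---|
| FedNPG-ADMM [1] | $\epsilon$-stationary | $O\big(\frac1{(1-\gamma)^6N\epsilon^2}\big)$ | $O\big(\frac d{(1-\gamma)^2\epsilon}\big)$ numbers |
| Fed-LSVI [9] | $\epsilon$-optimal | $\tilde O\big(\frac{d^3H^4}{N\epsilon^2}+Nd\big)$ | $\tilde O(Nd^3H+d^3H^2)$ numbers |
| FedND, leading term | $\epsilon$-optimal | $\tilde O\big(\frac{dH^3}{N\epsilon^2}\big)$ | $\tilde O(dH)$ bits |
| Lower bound, $n\ge H$ | $\epsilon$-optimal | $\tilde\Omega\big(\frac{dH^3}{N\epsilon^2}\big)$ | $\tilde\Omega(dH)$ bits on average, at that rate |

The first row of Table 1 concerns general smooth policies with discount factor $\gamma$, so its assumptions are incomparable with ours. The second row is converted from a regret bound, which also allows arbitrary initial states. The single-agent rate $d^2H^3/\epsilon^2$ that follows from [10] is tight on instances with exponentially many actions. It is consistent with our bound, which depends polylogarithmically on $A$.

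## 5 Conclusion & Discussion

In linear MDPs, the statistical benefit of pooled second-order information is available for the price of uploading one policy per agent. This holds with online exploration and arbitrarily degenerate feature covariances. Below that price, the attainable speedup falls in proportion to the number of bits.

**Limitations:** (1) We assume a common linear MDP and bound the quality of the final policy. Regret, nonlinear models and differential privacy are not treated. (2) We have not optimized the term $dH^7/\epsilon$ or the logarithmic factors, and we report no experiments. Optimality remains open for coarse accuracies, in particular when $1/(\epsilon H^4)\ll N\ll dH^3$. (3) In pooled mode, different groups act at different times. The speedup is then in episodes per agent, and the elapsed time can be larger by a factor $\tilde O(H^3)$.

## Appendix A: Proof of Theorem 4.2

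Rewards are divided by $H$ throughout, so the target accuracy is $\epsilon/H$. We write $a\lesssim b$ if $a\le L^Cb$, where the absolute constant $C$ does not depend on $C_1$.

A quantity is *negligible* if it is at most $(ZL)^{O(1)}\lambda^{\Omega(1)}$. We fix $C_1$ first and then take $C_0$ large. Every negligible quantity below is then smaller than both $\delta/(3H)$ and $1/(Hm)$.

A random inequality between functions holds *pointwise* if, for each fixed $x$, it fails at $x$ with negligible probability. Statements about a routine are conditional on everything that happened before it was called.

### A.1 Regression

**Lemma A.1.** *The map (1) has a unique positive definite fixed point. If $x_0,x_1,\dots,x_m$ are i.i.d., $v$ is fixed and $\kappa\in(0,1]$, then the width of $x_1,\dots,x_m$ satisfies*

$$\mathbb E\min\{1,\kappa\omega(x_0)\}\le2\kappa\sqrt{d\,\mathbb Ev(x_0)/m}+2d/m .$$

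*Proof.* The map $\Phi$ is monotone, and $\Phi(a\Lambda)\succeq\sqrt a\,\Phi(\Lambda)$ for $a\in(0,1]$. It is therefore a $\frac12$-contraction for the complete metric

$$\mathrm{dist}(\Lambda,\Lambda')=\min\{t:e^{-t}\Lambda\preceq\Lambda'\preceq e^t\Lambda\}.$$

This proves existence and uniqueness.

Let $\Lambda^+$ be the fixed point for all $m+1$ pairs. Put $\omega_j^+=\|\phi_j\|_{(\Lambda^+)^{-1}}$ and $\tau_j=(\omega_j^+)^2/\max\{v(x_j),\omega_j^+\}$. Taking a trace in the fixed-point equation gives $\sum_j\tau_j\le d$, so exchangeability gives $\mathbb E\tau_0\le d/m$. The definition of $\tau_0$ also gives $\omega_0^+\le\tau_0+\sqrt{v(x_0)\tau_0}$.

For the map $\Phi$ of $x_1,\dots,x_m$, we have $\Phi(\Lambda^+)\succeq(1-\tau_0)\Lambda^+$. If $\tau_0\le\frac12$, then

$$\Phi(\Lambda^+/4)\succeq\tfrac12\Phi(\Lambda^+)\succeq\Lambda^+/4 .$$

Iterating $\Phi$ yields $\Lambda^\circ\succeq\Lambda^+/4$, so $\omega(x_0)\le2\omega_0^+$. It follows that

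$$\min\{1,\kappa\omega(x_0)\}\le2\tau_0+2\kappa\sqrt{v(x_0)\tau_0}.$$

This also holds trivially when $\tau_0>\frac12$. Take expectations and apply Cauchy–Schwarz. ∎

**Lemma A.2.** *Using only the pairs $x_j$ and independent randomness, a team can compute:*

- *weights $u_j$ that, except with negligible probability, are all within an absolute constant factor of $\max\{v(x_j),\omega(x_j)\}$;*
- *a function $\tilde\omega$ that is pointwise within an absolute constant factor of $\omega$.*

*It can then compute (2) to within $\lambda/3$. In pooled mode, suppose that each batch is split as evenly as possible among at least $d$ agents. Then this takes $\tilde O(1)$ rounds and $\tilde O(d)$ bits to and from each of those agents, and $\tilde\omega$ is described by $\tilde O(d)$ bits.*

*Proof.* Let $\Lambda_0=\lambda I$ and $\Lambda_{l+1}=\Phi(\Lambda_l)$. Since $\lambda I\preceq\Lambda^\circ\preceq(\lambda+m/\lambda)I$, contraction gives $\mathrm{dist}(\Lambda_l,\Lambda^\circ)\le1$ for $l\ge L$. This settles solo mode.

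In pooled mode, the server sets $\tilde\Lambda_0=\lambda I$ and repeats the following for $l=0,\dots,L$.

1. It sends $S_l=W_l\tilde\Lambda_l^{-1/2}$, where $W_l$ is a fresh $L^2\times d$ matrix with independent $\mathcal N(0,L^{-2})$ entries.
2. Each agent sets $u_j=\max\{v(x_j),\|S_l\phi_j\|\}$ for its own pairs. It uploads $L^4$ vectors $z=\sum_j\pm\phi_j/\sqrt{u_j}$, with independent uniform signs.
3. The server sets $\tilde\Lambda_{l+1}=\lambda I+L^{-4}\sum zz^\top$, summing over all uploaded vectors.

We show by induction that $\mathrm{dist}(\tilde\Lambda_l,\Lambda_l)\le2$. Each step excludes events of negligible probability.

By the chi-squared tail bound, every $\|S_l\phi_j\|$ is within a factor $e^{1/2}$ of $\|\phi_j\|_{\tilde\Lambda_l^{-1}}$. Hence $u_j$ is within a factor $e^{3/2}$ of $u_j^*=\max\{v(x_j),\|\phi_j\|_{\Lambda_l^{-1}}\}$. The matrix $\Lambda^u=\lambda I+\sum_j\phi_j\phi_j^\top/u_j$ is therefore within distance $\frac32$ of $\Lambda_{l+1}$.

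The numbers $\|\phi_j\|^2_{\Lambda_{l+1}^{-1}}/u_j^*$ lie in $[0,1]$, sum to at most $d$, and are exchangeable. Given their multiset, each agent holds a sample without replacement whose expected sum is at most $2$. By the Chernoff bound for such samples, every agent's sum is $O(L)$. The same then holds with $\Lambda^u,u_j$ in place of $\Lambda_{l+1},u_j^*$.

For vectors $a_j$ and uniform signs, $\Pr(\|\sum\pm a_j\|>t)\le2\exp(-t^2/(2\sum\|a_j\|^2))$. Thus every uploaded vector satisfies $\|z\|^2_{(\Lambda^u)^{-1}}=O(L^2)$, and truncating at this level changes the mean of $zz^\top$ negligibly.

We now use the matrix Bernstein inequality [26]. If $X_i\succeq0$ are independent $d\times d$ matrices with $\|X_i\|\le r$ and $\sum\mathbb EX_i\preceq I$, then

$$\Pr\Big(\Big\|\sum(X_i-\mathbb EX_i)\Big\|>\tfrac14\Big)\le2de^{-\Omega(1/r)} .$$

Apply it to the truncated matrices $L^{-4}zz^\top$, whitened by $\Lambda^u$, with $r=O(L^{-2})$. We obtain $\mathrm{dist}(\tilde\Lambda_{l+1},\Lambda^u)\le\frac12$, which completes the induction.

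Keep the weights from $l=L$, and let $\tilde\omega(x)=\|S_L\phi(x)\|$. The chi-squared bound gives the pointwise claim.

To solve (2), write it as $\Lambda w=g$, and let $\tilde\Lambda$ be the sum of the final sketches of the batches. Then $\mathrm{dist}(\tilde\Lambda,\Lambda)\le\frac12$. The iteration $w\leftarrow w-\frac12\tilde\Lambda^{-1}(\Lambda w-g)$ contracts the error in the $\tilde\Lambda$-norm by a factor $0.7$, so $O(L)$ steps suffice. In each step an agent receives $w$ and uploads $\sum_j\phi_j(\phi_j^\top w-y_j)/u_j$.

All the Gram matrices and their approximations have eigenvalues in $[\lambda,\lambda^{-O(1)}]$. Rounding each transmitted number to $O(L)$ bits is therefore absorbed by the slack in these estimates. ∎

The estimates (2) have norm at most $\lambda^{-O(1)}$. With $O(L)$ bits per coordinate, the computed average is thus within $\lambda$ of the exact average.

**Lemma A.3.** *Let $\bar w$ be the computed average of the estimates of $K'\le N$ teams. Condition on all pairs and weights, and suppose that the weights are as in Lemma A.2. Suppose that the labels are independent, with*

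$$\mathbb Ey_j=\phi_j^\top w,\qquad\|w\|\le2\sqrt d,\qquad|y_j-\mathbb Ey_j|\le2,\qquad\mathrm{Var}\,y_j\le4v(x_j).$$

*Let $\Lambda_i^\circ$ be the sum of the fixed points of team $i$'s batches, and let $\beta(x)=\max_i\|\phi(x)\|_{(\Lambda_i^\circ)^{-1}}$. Then, pointwise,*

$$|\phi^\top(\bar w-w)|\le O(L)\,\beta/\sqrt{K'}+\lambda .$$

*Proof.* Let $\Lambda_i$ be the matrix that team $i$ inverts in (2). It is within a constant factor of $\Lambda_i^\circ$. For each pair of that team, $\|\phi_j\|_{\Lambda_i^{-1}}=O(\omega(x_j))=O(u_j)$. The noise in the prediction at $x$ is

$$\frac1{K'}\sum_i\sum_{j\in\text{team }i}\frac{\phi(x)^\top\Lambda_i^{-1}\phi_j}{u_j}\,(y_j-\mathbb Ey_j).$$

Each summand, including the factor $1/K'$, is $O(\beta/K')$. Since $\mathrm{Var}\,y_j=O(u_j)$, the total variance is $O(\beta^2/K')$. Bernstein's inequality bounds the noise by $O(L)\beta/\sqrt{K'}$.

A team uses at most $LT$ batches, so the ridge bias is $O(\beta\sqrt{LT\lambda}\,\|w\|)\le\beta/\sqrt{K'}$. Numerical error adds at most $\lambda$. ∎

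**Lemma A.4.** *Let $\sigma^2=\mathbb E_\pi\mathrm{Var}_hf(x_h)$. The output of $\mathrm{Fit}(\pi,h,f,m)$ satisfies $|p-P_hf|\le b$ and $\mathrm{Var}_hf\le v$ pointwise. In expectation over the routine and a fresh episode of $\pi$,*

$$\mathbb Ev(x_h)\lesssim\sigma^2+d/m,\qquad\mathbb Eb(x_h)\lesssim\sqrt{d\sigma^2/m}+d/m .$$

*Proof.* Let $E_l$ be the event that, in batches $0,\dots,l$, the weights are accurate and the variance bound in use is valid at every sampled pair. The event $E_0$ fails with negligible probability.

Squaring is 2-Lipschitz on $[-1,1]$, so $\mathrm{Var}_h(f^2)\le4\mathrm{Var}_hf$. Apply Lemma A.3 with $K'=1$. For fixed $x$, there is only a negligible probability, uniformly in $l$, that $E_l$ holds while one of

$$|p_l-P_hf|\le b_l,\qquad|p_l'-P_hf^2|\le b_l$$

fails at $x$. These two inequalities imply

$$\mathrm{Var}_hf\le v_{l+1}\le\mathrm{Var}_hf+6b_l.\tag{3}$$

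Batch $l+1$ is independent of the earlier batches. A union bound over its pairs shows that $\Pr(E_l\setminus E_{l+1})$ is negligible. Summing over $l$ proves the pointwise claims.

Lemmas A.1 and A.2 give $\mathbb Eb_l\lesssim\sqrt{d\,\mathbb Ev_l/m}+d/m$. By (3) and the AM–GM inequality,

$$\mathbb Ev_{l+1}\le\sigma^2+\tfrac12\mathbb Ev_l+\tilde O(d/m).$$

Hence $\mathbb Ev_L\le2^{-L}+2\sigma^2+\tilde O(d/m)$, and both bounds follow. ∎

### A.2 One federated backup

**Lemma A.5.** *Let $f_h:\mathcal S\to[-1,1]$ for $h\in\mathcal H$, and define*

$$\mathcal V=\sup_\pi\sum_{h\in\mathcal H}\mathbb E_\pi\mathrm{Var}_hf_h,\qquad\Gamma=\sqrt{\frac{dk\mathcal V}{KH^2m}}+\frac{dkH}m .$$

*Except with negligible probability, the output of Algorithm 1 satisfies*

$$\sup_\pi\sum_{h\in\mathcal H}\mathbb E_\pi\min\{1,|\phi^\top\bar w_h-\chi r_h-P_hf_h|\}\lesssim\Gamma .$$

*Proof.* Steps 1–3 concern a single run.

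**Step 1: the on-policy value is small.** Fix $t$ and omit it from the notation. Expectations here are over the run and a fresh episode of $\pi_t$. Lemmas A.1, A.2 and A.4, with Cauchy–Schwarz and $T\ge H$, give

$$\sum_h\mathbb ER_h\lesssim\kappa\sqrt{\frac{dk(\mathcal V+kd/m)}{Hm}}+\frac{dk}m\lesssim\Gamma.\tag{4}$$

By induction, $\lambda\le G_h\le c_h$. Let $b_h$ be the error bar in line 4. Lemma A.4 gives, pointwise,

$$R_h+P_hU_{h+1}\le G_h\le R_h+P_hU_{h+1}+4kb_h.\tag{5}$$

Put $D=\sum_h\mathbb E|G_h-P_hU_{h+1}|$. Telescoping gives $\mathbb EU_1\le D$. Jensen's inequality gives $\mathbb EU_h^2\le\mathbb EG_h^2$, and $U_{H+1}=0$. Therefore

$$\sum_h\mathbb E\,\mathrm{Var}_hU_{h+1}\le\sum_h\mathbb E\big[G_h^2-(P_hU_{h+1})^2\big]\le4kD .$$

Lemma A.4, applied to $U_{h+1}/(2k)$, now yields $k\sum_h\mathbb Eb_h\lesssim\sqrt{D\,dkH/m}+dkH/m$. Together with (4) and (5), this gives $D\lesssim\Gamma+\sqrt{D\Gamma}$. Thus, for every $t$,

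$$\mathbb EU_{t,1}(s_1)\lesssim\Gamma.\tag{6}$$

**Step 2: from the played policies to every policy.** In Steps 2 and 3, a bar denotes the geometric mean over $t=1,\dots,T$. Line 5 gives

$$1\ge\pi_{T+1,h}(a|s)=\frac1A\prod_t\frac{G_{t,h}(s,a)}{U_{t,h}(s)} .$$

Since $T\ge H\ln A$, we obtain $\bar G_h(s,a)\le e^{1/H}\bar U_h(s)$ for all $s,a$.

The geometric mean is concave and positively homogeneous, hence superadditive. The first inequality of (5) therefore implies, pointwise,

$$e^{1/H}\bar U_h(s)\ge\bar R_h(s,a)+P_h\bar U_{h+1}(s,a).$$

Fix any policy $\pi$, independent of the run. Average this inequality over the run and an episode of $\pi$. All its terms are $O(k)$, so failures contribute a negligible amount. Unroll it over $h$, and use $\bar U_1\le\frac1T\sum_tU_{t,1}$ and (6). This gives

$$\sum_h\mathbb E\,\mathbb E_\pi\bar R_h(x_h)\lesssim\Gamma.\tag{7}$$

**Step 3: from the pilot batches to the main batches.** Fix $h\in\mathcal H$ and $x$. We may assume $\phi=\phi(x)\ne0$. Let $\Lambda_t'$ be the fixed point of main batch $t$, and put

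$$z_t=\kappa\|\phi\|_{(\Lambda_t')^{-1}},\qquad z=\|\phi\|_{(\sum_t\Lambda_t')^{-1}}/\sqrt K .$$

The quantity $\|\phi\|_{\Lambda^{-1}}^{-2}=\min\{w^\top\Lambda w:\phi^\top w=1\}$ is superadditive in $\Lambda$. Hence $z^{-2}\ge\frac1T\sum_tz_t^{-2}$, and the AM–GM inequality gives

$$2\max\{1,z^{-2}\}\ge\frac1T\sum_t(1+z_t^{-2})\ge\prod_t\max\{1,z_t^{-2}\}^{1/T}.$$

Thus $\min\{1,z\}\le\sqrt2\,\bar Y$, where $Y_t=[z_t]_\lambda^1$.

Define $X_t$ in the same way as $Y_t$, but from pilot batch $t$. Given the history before line 2, $X_t$ and $Y_t$ are i.i.d. The variables $\ln Y_t-\ln X_t$ are therefore martingale differences bounded by $L$. By Azuma's inequality, $\bar Y\le e\bar X$ except with probability $e^{-T/(2L^2)}$. Lemma A.2 gives $X_t=O(R_{t,h}(x))$ except with negligible probability. Consequently $\min\{1,z\}=O(\bar R_h)$ pointwise.

Define the deterministic function $\psi_h(x)=\mathbb E\min\{1,z\}$, with the expectation taken over one run. By (7),

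$$\sup_\pi\sum_{h\in\mathcal H}\mathbb E_\pi\psi_h(x_h)\lesssim\Gamma.\tag{8}$$

**Step 4: averaging the teams.** Fix $h$ and $x$. By Markov's inequality, each run has $\min\{1,z\}\le2\psi_h(x)$ with probability at least $\frac12$. Except with probability $K2^{-L}$, every team has such a run. Adding a team's other runs only increases its matrix. In the notation of Lemma A.3, this means

$$\min\{1,\beta(x)/\sqrt K\}\le2\psi_h(x).$$

Main batches do not influence any policy or variance bound within the call. Condition on all other batches, and on the step-$h$ pairs and weights of the main batches. The labels are then independent, with means $(\chi r_h+P_hf_h)(x_j)$.

Given $\pi_t$, main batch $t$ is independent of $v_{t,h}$. By Lemma A.4, the variance bounds are therefore valid at all main pairs, except with negligible probability. Lemma A.3 now gives, pointwise,

$$\min\{1,|\phi^\top\bar w_h-\chi r_h-P_hf_h|\}\le L^2\psi_h+\lambda.\tag{9}$$

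**Step 5: all policies at once.** Among the features, choose a basis $\phi(x^1),\dots,\phi(x^q)$ of their span whose volume is at least half the supremum. By Cramer's rule, every feature is a combination of these with coefficients in $[-2,2]$. Linearity and nonnegativity of the kernel give

$$P_{h-1}(\cdot|x)\le2\sum_{i\le q}P_{h-1}(\cdot|x^i)\quad\text{for all }x .$$

So there is a fixed probability measure $\nu_h$ such that the law of $s_h$ under every policy is at most $2d\,\nu_h$. For $h=1$, take $\nu_1=\rho$.

Let $\mathcal B_h$ be the random set of states at which (9) fails for some action. By Fubini's theorem, $\mathbb E\nu_h(\mathcal B_h)$ is negligible. By Markov's inequality, $\sum_h2d\,\nu_h(\mathcal B_h)\le1/m$ except with negligible probability. On that event, every policy visits these sets with total probability at most $1/m$, including policies that depend on the data. The lemma follows from (8) and (9). ∎

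### A.3 Accuracy of FedND

Put $\xi=\sqrt{d/(KH^2m)}$ and $\zeta=dH/m$. The choice of $m$ gives

$$\xi\le L^{-C_1/2}\min\{\epsilon/H,\ H^{-3}\},\qquad\zeta\le L^{-C_1}\epsilon H^{-3}.\tag{10}$$

Each call in Algorithm 2 has either $k=1$ and batch parameter $m$, or $k=H$ and batch parameter $Hm$. In both cases,

$$\Gamma=\xi\sqrt{\mathcal V}+\zeta .$$

The calls use fresh data. With probability at least $1-\delta$, Lemma A.5 therefore holds for all $2H+1$ calls, each with its own $\mathcal V$. We work on this event.

For any functions $Q_h$, let $V_h=\max_aQ_h$, $V_{H+1}=0$ and $\Delta_h=|Q_h-r_h-P_hV_{h+1}|$. Then

$$|V_h-V_h^\star|(s)\le\max_a\big(\Delta_h+P_h|V_{h+1}-V_{h+1}^\star|\big)(s,a).$$

Following the maximizing actions from step $h$ onward gives

$$\sup_\pi\mathbb E_\pi|V_h-V_h^\star|(s_h)\le\sum_{l\ge h}\sup_\pi\mathbb E_\pi\Delta_l.\tag{11}$$

In both passes, $r_h+P_hV_{h+1}$ lies in the clipping interval of $Q_h[w]$. Hence $\Delta_h$ is at most the regression error truncated at $1$.

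*First pass.* Each call has $\mathcal V\le1$. By (10) and (11),

$$\sup_\pi\mathbb E_\pi|V_h^{\rm ref}-V_h^\star|\lesssim H(\xi+\zeta)\lesssim H^{-2}.\tag{12}$$

*Middle call.* Since $0\le P_hV_{h+1}^\star\le V_h^\star\le1$, every policy satisfies

$$\sum_h\mathbb E_\pi\mathrm{Var}_hV_{h+1}^\star\le\sum_h\mathbb E_\pi\big[(V_h^\star)^2-(P_hV_{h+1}^\star)^2\big]\le2\sum_h\mathbb E_\pi\big[V_h^\star-P_hV_{h+1}^\star\big]\le2 .$$

Moreover, $\mathrm{Var}_hV_{h+1}^{\rm ref}\le2\mathrm{Var}_hV_{h+1}^\star+2P_h|V_{h+1}^{\rm ref}-V_{h+1}^\star|$. By (12), this call has $\mathcal V\lesssim1$. Its error, summed over all steps, is $\lesssim\xi+\zeta$.

*Second pass.* The crude bound $\mathcal V\le1$ gives $\sup_\pi\mathbb E_\pi\Delta_h\lesssim\xi+\zeta$ for each $h$. By (11), the estimate (12) also holds for $V_h$. Each call of this pass therefore has the sharper bound

$$\mathcal V\le\sup_\pi\mathbb E_\pi|V_{h+1}-V_{h+1}^{\rm ref}|\lesssim H^{-2},$$

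and its error is $\lesssim\xi/H+\zeta$. Adding these $H$ errors to that of the middle call gives

$$\sup_\pi\sum_h\mathbb E_\pi\Delta_h\lesssim\xi+H\zeta .$$

Since $\hat\pi$ is greedy, telescoping along an optimal policy $\pi^\star$ and along $\hat\pi$ gives

$$J^\star-\mathbb EV_1(s_1)\le\sum_h\mathbb E_{\pi^\star}\Delta_h,\qquad\mathbb EV_1(s_1)-J(\hat\pi)\le\sum_h\mathbb E_{\hat\pi}\Delta_h .$$

By (10), the suboptimality is at most $\epsilon/H$ for large $C_1$. In the original scale it is at most $\epsilon$.

### A.4 Costs

A call with batch parameter $m$ uses $\tilde O(H^2m)$ episodes per team. Algorithm 2 therefore uses

$$M=\tilde O(H^3m)=\tilde O\Big(\frac{dH^3}{K\epsilon^2}+\frac{dH^7}\epsilon\Big)$$

episodes per team. Each $G_{t,h}$ is an explicit function of $\phi(x)$, and $\pi_{t,h}\propto\prod_{t'<t}G_{t',h}$. All functions can thus be evaluated with polynomially many operations.

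In solo mode, $n=M$. The $2H+1$ calls exchange $3H$ vectors in each direction, each of $O(dL)$ bits. This proves (a).

In pooled mode, every batch has at least $m$ episodes, so there are at most $M/m=\tilde O(H^3)$ batches. Set $N_0=dM/m$. Assign each batch of size $m'$ to its own group of $\lfloor Nm'/M\rfloor\ge d$ agents. Each agent then runs at most $1+2M/N$ episodes.

An agent belongs to at most one batch, which is used at no more than $H$ steps. By Lemma A.2, it uploads $\tilde O(dH)$ bits, and there are $\tilde O(H^3)$ rounds in total. Besides the messages of that lemma, the agent downloads its policy, its label functions and its variance bounds. These are built from $O(TH)$ functions of $\tilde O(d)$ bits each, for a total of $\tilde O(dH^2)$ bits. This proves (b). ∎

## Appendix B: Proof of Theorem 4.3

**The instances.** Rewards are in their original scale. Let $q=d-4$ and $H'=\lfloor H/2\rfloor$. The actions are $\pm1$, and any further actions are copies of these. The states are *wait*, *good*, *bad*, and the vectors $z\in\{\pm1\}^q$. The parameter is $\theta=(\theta_1,\dots,\theta_{H'})\in[-\alpha,\alpha]^{qH'}$, where $\alpha\le1/(2q)$ is chosen below.

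An episode stays in *wait* until a step $h$ that is uniform on $\{1,\dots,H'\}$ and independent of the actions. This is arranged through the initial distribution and the step-dependent transitions out of *wait*. At step $h$, the state is a uniform vector $z$. Action $a$ then leads to *good* with probability $(1+a\langle\theta_h,z\rangle)/2$, and otherwise to *bad*. Both of these states are absorbing. The only reward is $1$ in *good* at steps after $H'$. For the unreachable states at those steps, let *wait* be absorbing and take $\theta_h=0$.

Give the three named states the features $e_1,e_2,e_3$. Let $\phi(z,a)=(e_4+az/\sqrt q)/\sqrt2$, with $z$ placed in the last $q$ coordinates. For $|f|\le1$, the function $P_hf$ is linear in $\phi$, and its coefficient has squared norm at most $3+2+2q^2\alpha^2\le6\le d$. Hence Assumption 4.1 holds.

For a policy $\pi$, let $a_h(z)\in[-1,1]$ be its mean action, and let $g_h=\mathbb E_z[a_h(z)z]$. Bessel's inequality gives $\|g_h\|\le1$. We have

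$$J^\star-J(\pi)=\frac{H-H'}{2H'}\sum_{h\le H'}\Big(\mathbb E_z|\langle\theta_h,z\rangle|-\langle\theta_h,g_h\rangle\Big).\tag{13}$$

**Reduction to fixed data.** We can generate each episode in advance as a triple $(h,z,y)$, where $y\in\{\pm1\}$ has conditional law $(1+y\langle\theta_h,z\rangle)/2$. Action $a$ leads to *good* exactly when $ay=1$. Giving each agent its $n$ triples at the start can only help the protocol.

Let $k=6n/H'+\log_2(2NH')$. A binomial variable with mean at most $k/6$ exceeds $k$ with probability at most $2^{-k}$. So, with probability at least $\frac12$, no agent has more than $k$ triples at any one step.

Fix step indices with this property, and fix all the randomness of the protocol. Both are independent of $\theta$. The protocol is now a deterministic function of independent finite data sets $X_1,\dots,X_N$. Its transcript $\tau$ takes at most $2^B$ values. The inputs that produce a given $\tau$ form a product set $\prod_i\mathcal A_i(\tau)$.

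**Information in the transcript.** Fix $\theta$, and let $S_i=\nabla_\theta\ln\Pr_\theta(X_i)$. Each triple contributes the mean-zero vector $yz/(1+y\langle\theta_h,z\rangle)$ to block $h$ of $S_i$. The denominator is at least $\frac12$, and $yz$ has density at most $\frac32$ relative to the uniform law. This vector is therefore sub-Gaussian with an absolute constant. By independence, for an absolute constant $C$,

$$\mathbb Ee^{\langle u,S_i\rangle}\le e^{Ck\|u\|^2/2}\ \text{ for all }u,\qquad\mathbb E\|S_i\|^2\le4kqH' .$$

The score of the transcript is

$$s(\tau)=\nabla_\theta\ln{\Pr}_\theta(\tau)=\sum_is_i,\qquad s_i=\mathbb E[S_i\mid X_i\in\mathcal A_i(\tau)].$$

The $X_i$ remain independent given $\tau$. Hence $\mathbb E\langle s_i,s_j\rangle=\mathbb E\langle S_i,S_j\rangle=0$ for $i\ne j$.

Jensen's inequality gives $e^{\langle u,s_i\rangle}\le e^{Ck\|u\|^2/2}/\Pr(\mathcal A_i(\tau))$. Taking $u=s_i/(Ck)$ yields

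$$\|s_i\|^2\le2Ck\ln\frac1{\Pr(\mathcal A_i(\tau))}.$$

These logarithms sum to $\ln(1/\Pr_\theta(\tau))$, whose expectation is at most $B\ln2$. We also have $\mathbb E\|s_i\|^2\le\mathbb E\|S_i\|^2$. Thus, for every $\theta$ and an absolute constant $C'$,

$$\mathbb E_\theta\|s(\tau)\|^2\le\mathcal I:=C'k\min\{B,NqH'\}=O(\tilde n\,d\,N_B).\tag{14}$$

**Averaging over instances.** Draw $\theta$ uniformly from its cube, with

$$\alpha=\min\Big\{\frac1{2q},\ \sqrt{\frac{qH'}{8\mathcal I}}\Big\}.$$

The vector $g=(g_h)_{h\le H'}$ of the output policy is a function of $\tau$, and $\|g\|\le\sqrt{H'}$. Integrating by parts in each coordinate $j$ and using (14), we obtain

$$\mathbb E\langle\theta,g\rangle=\sum_j\mathbb E\Big[\frac{\alpha^2-\theta_j^2}2\,g(\tau)_j\,s(\tau)_j\Big]\le\frac{\alpha^2}2\sqrt{H'\mathcal I}\le\frac{H'\alpha\sqrt q}{4\sqrt2}.$$

Khintchine's inequality gives $\mathbb E_z|\langle\theta_h,z\rangle|\ge\|\theta_h\|/\sqrt2$. Also, $\mathbb E\|\theta_h\|\ge\mathbb E\|\theta_h\|_1/\sqrt q=\alpha\sqrt q/2$. The expected sum in (13) is therefore at least $H'\alpha\sqrt q/(4\sqrt2)$.

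Suboptimality is nonnegative, and the step indices had the required property with probability at least $\frac12$. Averaging over the indices and the randomness of the protocol gives

$$\mathbb E[J^\star-J(\hat\pi)]=\Omega(H\alpha\sqrt q)=\Omega\Big(\min\Big\{\frac H{\sqrt d},\ \sqrt{\frac{dH^3}{\tilde nN_B}}\Big\}\Big).$$

Some $\theta$ has expected suboptimality at least this average. ∎
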